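# Showing the Dice: Equilibrium Computation with Public Stochastic Action Sets is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In an extensive-form game with stochastic action sets (EFGSAS), Nature decides at each information set which actions may be played. If the draws are independent and only the mover sees them, approximate equilibria of two-player zero-sum games can be found without building the exponentially large expanded game. We determine what happens when the opponent also sees the draws. With private draws, an *exact* equilibrium can be computed in polynomial time. With public draws, deciding whether the value is positive is EXP-complete, so no polynomial-time algorithm exists. This holds even if every draw is a fair coin, every move is observed, and the only hidden information is one card from a deck of 47. With an unrestricted deck, approximating the value to inverse-polynomial error is PSPACE-complete, and efficiently playable compact equilibria do not exist unless the polynomial hierarchy collapses. The proof also shows that multistage stochastic linear programming is EXP-complete, even with independent stages and a constant number of variables per stage.

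## 1 Introduction

Two-player zero-sum extensive-form games (EFGs) with perfect recall can be solved in time polynomial in the size of the game tree (Koller and Megiddo, 1992). Random restrictions on the players' actions threaten this guarantee, because recording the restrictions makes the tree exponentially larger. Schwarz, Li, Sim and Ling (2026a) formalized such games as EFGSAS, motivated by the dice in Backgammon and by road closures in pursuit-evasion. For independent availabilities, they showed that a player can forget past draws, and that one weight per action of the base game suffices to play approximately optimally.

In their model, a draw is disclosed only to the player who moves. Yet dice are rolled on the table, and road closures are announced to everyone. With perfect information the difference is immaterial. With hidden information, the draws change the meaning of the opponent's moves. An evader who drives past an open exit reveals something about her destination, while one who drives past a closed exit does not.

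One might expect this effect to be manageable. The draws are still independent, both players see them, and the hidden state may be tiny. We ask whether the exponential expansion can still be avoided, and prove that it cannot.

**Our contributions.** We classify the complexity of two-player zero-sum EFGSAS under both forms of disclosure. The two columns below refer to the same inputs.

| | Private disclosure | Public disclosure |
|---|---|---|
| Exact value | polynomial time | EXP-complete |
| Value to inverse-polynomial error | polynomial time | PSPACE-complete |
| Compact playable equilibria | exist, with zero error | do not exist in general, unless PH collapses |

The main result is EXP-completeness (Theorem 5.3), which separates the two columns unconditionally. The hard games are very simple: one player holds a card and decides when to leave a road, and the other replies once. We show that such a game has value zero exactly when a martingale can be threaded through a given sequence of random polytopes. We then make polynomially many coins, acting on a martingale in 46 dimensions, verify an exponentially long computation.

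## 2 Related Work

**Stochastic action sets.** Schwarz et al. (2026b) treat normal-form games and Schwarz et al. (2026a) treat EFGs. Both compute approximate equilibria from samples under private disclosure. The former also rule out short strategy descriptions for arbitrary correlated availability distributions. Our hard instances have short descriptions and independent draws. Boutilier et al. (2018) use rankings of actions to solve Markov decision processes with stochastic action sets, and our private-disclosure algorithm extends that approach to games.

**Complexity of games with hidden information.** Refereed games with private coins characterize EXP (Feige and Kilian, 1997), using polynomially many hidden bits and private messages. With public coins they lie in PSPACE (see Gutoski and Wu, 2013). Planning under partial observation over a polynomial horizon is PSPACE-complete (Papadimitriou and Tsitsiklis, 1987). Our games also have polynomial length, but they reach EXP with fewer than six hidden bits, all dealt at the start.

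The closest technical precedent is the EXP-completeness of value iteration with a horizon written in binary (Balaji et al., 2019). From it we take the idea of iterating a piecewise-linear map exponentially often. We also use the stack encoding of Siegelmann and Sontag (1995) and the bisection of Savitch (1970).

**Martingales and stochastic programming.** Describing an uninformed player's strategy by vector payoffs is classical (Aumann and Maschler, 1995). The martingale selection problem was studied by Rokhlin (2007) in connection with arbitrage. Dyer and Stougie (2006) proved that multistage stochastic programming is PSPACE-hard when the probabilities may depend on decisions; see also Hanasusanto et al. (2016). Corollary 5.5 determines the exact complexity of the standard, decision-independent linear model.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(S)$ for the distributions on $S$, and $\mathbf 1$ for the all-ones vector. Inequalities, maxima and $r^+=\max\{r,0\}$ apply coordinatewise. The $\ell_1$ distance from a point to a set is $\operatorname{dist}_1$. All inputs are rational, and time and space are measured in bits.

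**EFGSAS.** The *base game* is an explicitly given two-player zero-sum EFG with perfect recall. Player 1 maximizes a payoff in $[-1,1]$. Each information set (infoset) $I$ has a set $A_I$ of labelled actions and a distribution $\rho_I$ on nonempty subsets of $A_I$. When $I$ is reached, a set $S\sim\rho_I$ is drawn independently of everything else, and the mover must choose from $S$.

We allow two encodings of $\rho_I$. It can be an explicit list. It can also be given by one probability per action, with actions available independently, conditioned on $S\ne\varnothing$. In either case the *hit probabilities*
$$f_I(B)=\mathbb P_{S\sim\rho_I}[S\cap B\neq\varnothing],\qquad B\subseteq A_I,$$
are computable in polynomial time.

**Sequence form and rankings.** Let $\Sigma_i$ be player $i$'s set of sequences in the base game, and let $\sigma(I)$ be the parent sequence of $I$. A *ranking profile* orders $A_I$ at each of the player's infosets and always plays the highest-ranked available action. An $\epsilon$-Nash equilibrium ($\epsilon$-NE) is a profile from which neither player can gain more than $\epsilon$ by deviating.

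## 4 EFGs with Public Stochastic Action Sets

This section defines the two regimes and the games used in our lower bounds. The proof of Proposition 4.4 is in Appendix A.

### 4.1 Information Disclosure

**Definition 4.1 (Private and public disclosure).** Under *private disclosure*, a drawn set is seen only by the mover. Under *public disclosure*, whenever a set $S$ is drawn for player $i$, the pair $(i,S)$ is appended to a public *record*. A player then acts on the basis of her base infoset and the current record.

Private disclosure is the ex-interim regime of Schwarz et al. (2026a). Either regime defines an expanded EFG with perfect recall and at most exponential size. Values and equilibria always refer to that game.

### 4.2 Exit Games and Martingale Selections

**Definition 4.2 (Exit game).** An *exit game with $n$ cards* is given by nonempty finite lists, called *menus*,
$$Y_{t,b}\subseteq\{a\in[-1,1]^n:\langle\mathbf 1,a\rangle=0\},\qquad 0\le t\le T,\quad b\in\{0,1\}.$$
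Chance deals a uniform card $\theta\in[n]$ to player 1. At step $t$ her actions are $\mathsf{go}$, $\mathsf{exit}_0$ and $\mathsf{exit}_1$. A fair coin $b_t$ makes $\{\mathsf{go},\mathsf{exit}_{b_t}\}$ available, except that $\mathsf{go}$ is absent at step $T$. Player 2 sees her moves but not her card. When she plays $\mathsf{exit}_b$ at step $t$, he chooses $a\in Y_{t,b}$ and pays her $a_\theta$.

The base tree has size $O(n\sum_{t,b}|Y_{t,b}|)$. Each infoset $(\theta,t)$ has its own independent coin, so the coins met during play are fair and independent of $\theta$. The only effect of public disclosure is that player 2 learns which exits player 1 passed up.

**Example 4.3 (Running example).** Take two cards, and identify $(a,-a)$ with $a$. Let $T=1$, $Y_{0,b}=\{2b-1\}$ and $Y_{1,b}=\{-1,1\}$. Under private disclosure, player 2's mean reply $y$ at step 1 cannot depend on $b_0$. Player 1 earns $\frac12\mathbb E|2b_0-1-y|=\frac12$. Under public disclosure he replies $2b_0-1$, and she earns $0$.

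In the example, player 2 makes every card indifferent between leaving and continuing. To describe this in general, let $\mathcal F_t$ be generated by $b_0,\dots,b_t$, and put $C_{t,b}=\operatorname{conv}Y_{t,b}$. A *martingale selection* is an $(\mathcal F_t)$-martingale $(w_t)_{t=0}^T$ with $w_t\in C_{t,b_t}$ for all $t$ and all coin outcomes.

**Proposition 4.4.** *Let $v$ be the value of an exit game under public disclosure. Then $v\ge0$, and $v=0$ if and only if a martingale selection exists. Moreover, there is always a martingale $(M_t)$ with $M_T\in C_{T,b_T}$ and*
$$\mathbb E\operatorname{dist}_1(M_t,C_{t,b_t})\le 2nv\qquad\text{for every }t.$$

## 5 Computing Equilibria in EFGSAS

We first treat private disclosure, and then exact and approximate solutions under public disclosure. Proofs are in Appendix B.

### 5.1 Exact Equilibria under Private Disclosure

**Theorem 5.1.** *Under private disclosure, the value and an exact Nash equilibrium can be computed in polynomial time. Player $i$'s strategy is a lottery over at most $|\Sigma_i|$ ranking profiles. This holds for any encoding of the distributions whose hit probabilities are computable in polynomial time.*

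The proof applies the ellipsoid method to the implementable strategies of Schwarz et al. (2026a). It needs more than their sample access, and necessarily so: the one-move game that pays $1$ on $B$ and $0$ elsewhere has value $f_I(B)$.

**Remark 5.2 (On independence).** Public disclosure in an exit game can be simulated privately if the players' availabilities share coins. Use one coin $b_t$ for all infosets of step $t$. After each $\mathsf{go}$, give player 2 a move with available set $\{\mathsf{pass},\mathsf{resign}_{b_t}\}$, where resigning pays player 1 the maximum payoff. He never needs to resign, and he learns the coins. The hardness results below therefore also apply to private disclosure with this simple correlation.

### 5.2 Exact Equilibria under Public Disclosure

**Theorem 5.3 (Main theorem).** *Under public disclosure, deciding whether the value of an EFGSAS is positive is EXP-complete under polynomial-time many-one reductions. It remains so for exit games with 47 cards.*

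The reduction has four steps.

1. A Turing machine is simulated by iterating maps $r\mapsto(Wr+c)^+$ on five registers.
2. The graphs of these maps are not convex, whereas strategy sets are. We add dual variables so that linear constraints and two boundary conditions force the true run.
3. Coins repeatedly bisect the exponentially long run, until a piece of constant length remains to be checked.
4. Bisection must overwrite its memory, whereas a martingale preserves means. We use one outcome of a coin to absorb the discrepancy, and park the martingale there. Two extra coordinates, moving along a parabola, ensure that the parked points do not weaken later constraints. This keeps the deck bounded.

**Corollary 5.4.** *There is a constant $c>0$ such that, under public disclosure, no deterministic algorithm computes the value of all EFGSAS of input size $N$ in time $2^{N^c}$. The same holds for computing only the first move of an exact equilibrium.*

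A *multistage stochastic linear program* has decision vectors $z_t$ that depend on the randomness up to stage $t$. They must satisfy random linear constraints linking $z_t$ to $z_{t-1}$.

**Corollary 5.5.** *Feasibility of multistage stochastic linear programs with independent, explicitly listed stage distributions is EXP-complete. It remains so with 44 variables and one fair coin per stage.*

### 5.3 Approximate Equilibria and Compact Representation

**Theorem 5.6.** *Under public disclosure, the value of an EFGSAS can be approximated to within $\epsilon$ in space polynomial in the input size and $\log(1/\epsilon)$. For exit games with $n$ cards, distinguishing $v=0$ from $v\ge1/(12n^3)$ is PSPACE-hard.*

Padding the menus with duplicate replies gives hardness at error $N^{-\gamma}$ for every fixed $\gamma>0$.

A compact representation is useful if a player can act on it efficiently. Any such representation, including a vector of action weights of polynomial bit length, gives a small randomized circuit from observations to actions.

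**Corollary 5.7 (No compact representation).** *Suppose that every exit game of size $N$ has, under public disclosure and for every $\epsilon$, an $\epsilon$-NE played by randomized circuits of size $\operatorname{poly}(N/\epsilon)$. Then $\mathrm{PSPACE}=\Sigma_3^{\mathrm p}$.*

The hypothesis only asks that the circuits exist, however long it takes to find them.

**Remark 5.8 (On the size of the deck).** For a fixed deck, exit games can be approximated efficiently. Let $x\in[0,1]^n$ list the probability that each card is still on the road. The value is $G_0(\mathbf 1)$, where $G_{T+1}=0$ and
$$G_t(x)=\frac12\sum_b\max_{0\le y\le x}\Big[\frac1n\min_{a\in Y_{t,b}}\langle y,a\rangle+G_{t+1}(x-y)\Big],$$
with $y=x$ forced at step $T$. Each $G_t$ is the value of a game with card weights $x/n$, so it is 1-Lipschitz in $\ell_\infty$. A grid of mesh $1/k$ therefore gives error at most $2(T+1)/k$ in time $(k+1)^{2n}\operatorname{poly}(N,\log k)$. Thus the 47-card games have a fully polynomial additive approximation scheme, although solving them exactly is EXP-complete.

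## 6 Discussion and Future Work

Independence of the availabilities does not by itself make an EFGSAS tractable. It also matters who sees them. Showing the draws moves exact solution from P to EXP-complete, and approximation from P to PSPACE-complete.

Two questions remain open. First, Theorem 5.6 concerns inverse-polynomial error, and we have not determined the complexity of constant error for general games. Second, we have not tried to minimize the number 47. It would be interesting to know whether three cards already make exact solution intractable.

## References

- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- N. Balaji, S. Kiefer, P. Novotný, G. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
- C. Boutilier et al. Planning and learning with stochastic action sets. *IJCAI*, 2018.
- M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming* 106, 2006.
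- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- U. Feige and J. Kilian. Making games short. *STOC*, 1997.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- G. Gutoski and X. Wu. Parallel approximation of min-max problems. *Computational Complexity* 22, 2013. arXiv:1011.2787.
- G. Hanasusanto, D. Kuhn and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming* 159, 2016.
- D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4, 1992.
- C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters* 17, 1983.
- A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Transactions on Automatic Control* 58, 2013.
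- C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research* 12, 1987.
- D. Rokhlin. Martingale selection problem and asset pricing in finite discrete time. *Electronic Communications in Probability* 12, 2007.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS* 4, 1970.
- T. Schwarz, J. Li, R. Sim and C. K. Ling. Equilibrium computation in extensive-form games with stochastic action sets. arXiv:2606.13093, 2026a.
- T. Schwarz, J. Li, R. Sim and C. K. Ling. Computing equilibria in games with stochastic action sets. arXiv:2602.16234, 2026b.
- A. Shamir. IP = PSPACE. *Journal of the ACM* 39, 1992.
- A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM* 39, 1992.
- H. Siegelmann and E. Sontag. On the computational power of neural nets. *JCSS* 50, 1995.

# Appendix

## A Omitted Proofs and Details from Section 4

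### A.1 Proof of Proposition 4.4

A behavioral strategy of player 2 matters only through his mean replies. These form an adapted process $w_t\in C_{t,b_t}$, and every such process arises from some strategy. Against it, each card faces an optimal stopping problem. The vector of their values satisfies
$$V_T=w_T,\qquad V_t=\max\{w_t,\mathbb E[V_{t+1}\mid\mathcal F_t]\}.$$
Put $Z_t=\langle\mathbf 1,V_t\rangle$. A best response earns $\mathbb EZ_0/n$, and $\mathbb EZ_t\le\mathbb EZ_0$ for all $t$.

Let $M_t=\mathbb E[w_T\mid\mathcal F_t]$. The vector $V_t$ dominates both $w_t$ and $M_t$, and each of these has coordinate sum zero. Hence
$$Z_t=\|V_t-w_t\|_1=\|V_t-M_t\|_1 .$$
In particular $v\ge0$. If $w$ is a martingale, then $V=w$ and $v=0$.

Now let $w$ be optimal, so that $\mathbb EZ_0=nv$. Then $\mathbb E\|M_t-w_t\|_1\le2\mathbb EZ_t\le2nv$. If $v=0$, this makes $M$ a martingale selection. ∎

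## B Omitted Proofs and Details from Section 5

### B.1 Proof of Theorem 5.1

We use two known results.

**Implementable strategies** (Schwarz et al., 2026a, Section 4). Under private disclosure, a strategy of player $i$ affects payoffs only through a marginal sequence-form vector. These vectors range over the polytope
$$\Omega_i=\Big\{\omega:\ \omega[\varnothing]=1,\ \ \omega[(I,\cdot)]\in\omega[\sigma(I)]\sum_S\rho_I(S)\Delta(S)\ \text{ for all infosets }I\text{ of }i\Big\}.$$
The expected payoff is $\omega_1^\top U\omega_2$, where $U$ is the sequence-form payoff matrix of the base game.

**The ellipsoid method** (Grötschel et al., 1988, Theorems 6.4.9 and 6.5.11). For rational polytopes whose vertices, or equivalently whose defining inequalities, have polynomial bit length, exact linear optimization and separation are polynomial-time equivalent. Given either oracle, a rational point of a $d$-dimensional polytope can be written in polynomial time as a convex combination of at most $d+1$ vertices.

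To maximize $\langle g,\omega\rangle$ over $\Omega_i$, process the infosets from the bottom up. At $I$, set
$$q(a)=g[(I,a)]+\sum_{J:\sigma(J)=(I,a)}\operatorname{val}(J).$$
For every available set it is optimal to choose the action with the largest $q$. Sort the actions as $a_1,a_2,\dots$ by decreasing $q$. This ranking plays $a_j$ with probability
$$\mu(a_j)=f_I(\{a_1,\dots,a_j\})-f_I(\{a_1,\dots,a_{j-1}\}),$$
as in the greedy algorithm of Edmonds (1970). Put $\operatorname{val}(I)=\langle\mu,q\rangle$.

Every linear function is thus maximized by a ranking profile, so every vertex of $\Omega_i$ comes from one. Its coordinates are products of polynomially many numbers $\mu(a)$, and have polynomial bit length. We therefore have polynomial-time optimization and separation for both $\Omega_1$ and $\Omega_2$.

Now maximize $u$ over
$$\{(\omega,u):\ \omega\in\Omega_1,\ \ -1\le u\le\omega^\top U\omega'\ \text{ for every vertex }\omega'\text{ of }\Omega_2\}.$$
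Separation for this polytope needs one separation call for $\Omega_1$ and one optimization call for $\Omega_2$. We obtain the value and a maximin vector $\omega^*$. Since $\dim\Omega_1<|\Sigma_1|$, we can decompose $\omega^*$ into at most $|\Sigma_1|$ vertices.

It remains to recover a ranking profile from a vertex. At an infoset with positive reach, the local marginal $\mu$ comes from some ranking. Call $B$ *tight* if $\mu(B)=f_I(B)$. Since $f_I$ is submodular and $\mu(B)\le f_I(B)$ for all $B$, unions of tight sets are tight. All prefixes of that ranking are tight, so every proper tight set extends by one action to another tight set. Growing a chain of tight sets from $\varnothing$ gives a ranking with marginal $\mu$. At infosets with zero reach, any ranking will do.

Player 2 is treated symmetrically, and the two optimal strategies form a Nash equilibrium. ∎

### B.2 Proof of Theorem 5.3

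For membership in EXP, build the expanded game and solve it by the polynomial-time algorithm of Koller and Megiddo (1992).

For hardness, fix a language $\mathcal L\in\mathrm{EXP}$. We map an input to an exit game whose value is zero exactly when the input is in $\mathcal L$. This suffices because EXP is closed under complement. Below, "constant" means depending only on $\mathcal L$. All polytopes have constant dimension, so projections and conversions between vertices and inequalities take polynomial time.

**Lemma B.1 (Five registers).** *There are constants $K$, $H\ge1$ and $q_{\rm acc}$, and rational $W_k\in\mathbb R^{5\times5}$, $c_k\in\mathbb R^5$ for $k\in[K]$, with the following property. From the input one can compute in polynomial time a vector $r_0$ and a polynomially bounded integer $m$ such that the sequence*
$$r_j=(W_jr_{j-1}+c_j)^+\tag{1}$$
*stays in $[0,H]^5$, where the indices of $W$ and $c$ are read modulo $K$. With $J=K2^m$, the input is in $\mathcal L$ if and only if $r_J(1)=q_{\rm acc}$.*

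*Proof.* Take a deterministic Turing machine with tape alphabet $\{0,1\}$ and blank $0$ that decides $\mathcal L$, suitably encoded, within $2^m$ steps. Store the two halves of its tape as infinite stacks. A rule tests the state and the two top bits, changes the state, and replaces each top bit by a word of length at most two. Halting states have no rules.

The first register holds the state as a nonnegative integer. Two more hold the stacks, with $\beta_1\beta_2\cdots$ stored as $x=\sum_i(2\beta_i+1)4^{-i}$. Then $x\le1/2$ if the top bit is $0$, and $x\ge3/4$ if it is $1$. Each rule changes each of these three registers by an affine map $x\mapsto\varphi(x)$. Let $H'$ bound $|\varphi(x)-x|$ over all rules and all valid register contents.

The remaining registers are $f$ and $u$. A rule for state $q$ has four affine tests $e$. Two are $r(1)-q$ and $q-r(1)$. For each stack, the test is $4x-2$ if the rule requires top bit $0$, and $3-4x$ if it requires $1$. A satisfied test has $e\le0$ and a violated one has $e\ge1$.

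To execute the rule, set $f\leftarrow1$, and for each test perform
$$u\leftarrow e^+,\qquad f\leftarrow(f-u)^+.$$
Now $f=1$ if the rule applies, and $f=0$ otherwise. Next, for each of the three main registers $x$, perform
$$u\leftarrow\big(\varphi(x)-x+H'-2H'(1-f)\big)^+,\qquad x\leftarrow(x+u-H'f)^+.$$
This replaces $x$ by $\varphi(x)$ if $f=1$, and leaves it unchanged if $f=0$.

All registers stay nonnegative and bounded by a constant, so every assignment has the form (1). Concatenate the assignments for all rules into a list of length $K$. Each pass through the list makes at least one machine step, unless the machine has halted. After $2^m$ passes it has halted. ∎

The next lemma replaces (1) by linear constraints, using complementary slackness. Let $X=[-3H,3H]^{11}$.

**Lemma B.2 (Linear chains).** *One can compute nonempty polytopes $R_1,\dots,R_K,R_*\subseteq X\times X$ such that the input is in $\mathcal L$ if and only if there are $\xi_0,\dots,\xi_J$ with*
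$$(\xi_0,\xi_J)\in R_*,\qquad(\xi_{j-1},\xi_j)\in R_j\quad\text{for }j\in[J],\tag{2}$$
*where the index of $R_j$ is read modulo $K$.*

*Proof.* Write $\xi=(r,\mu,s)\in\mathbb R^5\times\mathbb R^5\times\mathbb R$. Choose a rational $\delta>0$ with $\delta\|W_k^\top\lambda\|_\infty\le\|\lambda\|_\infty/4$ for all $k$ and $\lambda$.

Let $R_k$ consist of the pairs $(\xi,\xi')\in X\times X$ with $\|\mu'\|_\infty\le1/2$ for which some $\lambda\in\mathbb R^5$ satisfies
$$r'\ge0,\qquad r'\ge W_kr+c_k,\qquad 0\le\lambda\le\mathbf 1+\mu',$$
$$\mu=\delta W_k^\top\lambda,\qquad s=\delta\big(s'+\langle\mathbf 1,r'\rangle-\langle\lambda,c_k\rangle\big).\tag{3}$$
Define $R_*\subseteq X\times X$ by
$$r=r_0,\qquad s=\langle\mu,r_0\rangle,\qquad r'(1)=q_{\rm acc},\qquad\mu'=0,\qquad s'=0.$$
These conditions are linear because $r_0$ is fixed, and $R_*$ is nonempty.

Put $g(\xi)=s-\langle\mu,r\rangle$. For $(\xi,\xi')\in R_k$, equation (3) gives
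$$g(\xi)=\delta\Big(g(\xi')+\langle\mathbf 1+\mu'-\lambda,\ r'\rangle+\langle\lambda,\ r'-W_kr-c_k\rangle\Big).\tag{4}$$
Both inner products are sums of nonnegative terms.

Suppose (2) holds. Then $g(\xi_0)=g(\xi_J)=0$, so all these terms vanish at every link. In each coordinate, $\lambda$ and $\mathbf 1+\mu'-\lambda$ sum to at least $1/2$, so one of them is positive. The corresponding lower bound on $r'$ is then tight. Hence $r'=(W_kr+c_k)^+$ at every link. The chain follows (1) and ends in the accepting state.

Conversely, take the sequence (1), put $\mu_J=0$ and $s_J=0$, and work backwards. At link $j$, set $\lambda(i)=1+\mu_j(i)$ if $(W_jr_{j-1}+c_j)(i)\ge0$, and $\lambda(i)=0$ otherwise. Define $\mu_{j-1}$ and $s_{j-1}$ by (3). Inductively $\|\lambda\|_\infty\le3/2$ and $\|\mu_{j-1}\|_\infty\le1/2$.

Both inner products in (4) vanish, so $g(\xi_j)=0$ for all $j$. In particular $|s_j|\le5H/2$, and so $\xi_j\in X$. All links hold, which also shows that each $R_k$ is nonempty. If the machine accepts, then $(\xi_0,\xi_J)\in R_*$. ∎

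We now check the long chain with a short program. Its memory is $z=(z^1,z^2,z^3,z^4)\in X^4\subseteq\mathbb R^{44}$, initially $z_0=0$. Let
$$\Pi_0z=(z^1,z^2,0,0),\qquad\Pi_1z=(0,0,z^3,z^4).$$
A *program* is a list of steps $t=1,\dots,T$ of two kinds.

- A *rewrite* has a linear map $\Lambda_t$ and a nonempty polytope $Q_t\subseteq X^4$. A controller must choose $z_t\in Q_t$ with $\Lambda_tz_t=\Lambda_tz_{t-1}$. We say that the step *keeps* $\Lambda_tz$ and *requires* $Q_t$.
- At a *fork*, an adversary chooses $b\in\{0,1\}$, and $z_t=\Pi_bz_{t-1}$.

The program is *winning* if the controller can complete it against every adversary.

**Lemma B.3 (Bisection).** *One can compute a program of length $3m+2K+2$ that is winning if and only if (2) has a solution.*

*Proof.* Use the following program.

1. Keep nothing and require $(z^1,z^4)\in R_*$.
2. Repeat $m$ times:
   - keep $(z^1,z^4)$ and require $z^2=z^3$;
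   - fork;
   - keep $(z^1+z^3,\ z^2+z^4)$ and require $z^2=z^3=0$.
3. For $k=1,\dots,K$:
   - keep $(z^1,z^4)$ and require $(z^1,z^2)\in R_k$;
   - keep $(z^2,z^4)$ and require $z^1=z^2$.
4. Keep $(z^1,z^4)$ and require $z^1=z^4$.

Parts 3 and 4 can be completed exactly when $z^1$ is joined to $z^4$ by links $R_1,\dots,R_K$. In one repetition of part 2, starting from $(z^1,z^4)=(\xi,\xi'')$, the controller chooses a midpoint $\xi'$. The adversary then replaces the pair by $(\xi,\xi')$ or $(\xi',\xi'')$. By induction, with $i$ repetitions left the controller wins exactly when the pair is joined by a chain of $K2^i$ links. Take $i=m$. ∎

**Lemma B.4 (Overwriting a martingale).** *From a program one can compute, in polynomial time, nonempty polytopes $C_{t,b}\subseteq\mathbb R^{44}\times\mathbb R^2$ for $0\le t\le T$ that have a martingale selection if and only if the program is winning.*

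*Proof.* The last two coordinates act as a clock. Define *running points* and *parking points* by
$$P_k=(k,k^2),\qquad D_k=2P_{k-1}-P_k.$$
Let $h_k(x,y)=y-(2k-1)x+k(k-1)$. Direct substitution gives
$$h_k(P_j)=(k-j)(k-j-1),\qquad h_k(D_j)=(k-j)(k-j+3).$$
Consequently,
$$h_{k+1}=0\text{ at }P_k,\ P_{k+1},\ D_{k+1},\qquad h_{k+1}>0\text{ at }D_1,\dots,D_k.\tag{5}$$

Let $B=2^{T+1}X^4$, and put $C_{0,0}=C_{0,1}=\{(0,P_0)\}$. For $t\ge1$, let $k$ be the number of rewrites before step $t$. If step $t$ is a rewrite, define
$$F_{t,1}=2^tQ_t\times\{P_{k+1}\},\qquad F_{t,0}=(B\cap\ker\Lambda_t)\times\{D_{k+1}\}.$$
If it is a fork, define
$$F_{t,b}=(B\cap\operatorname{im}\Pi_b)\times\{P_k\}.$$
In both cases set
$$C_{t,b}=\operatorname{conv}\big(F_{t,b}\ \cup\ (B\times\{D_1,\dots,D_k\})\big).$$
These polytopes have polynomially many vertices, each of polynomial bit length.

*From a winning strategy to a selection.* Call the process *running* before step $t$ if
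$$w_{t-1}=(2^{t-1}z_{t-1},P_k),\tag{6}$$
where $z_{t-1}$ is the memory under the winning strategy. At a fork, on coin $b$ move to $(2^t\Pi_bz_{t-1},P_k)$. At a rewrite, let $z_t$ be the controller's choice, and move to
$$(2^tz_t,\ P_{k+1})\ \text{ on coin }1,\qquad\big(2^t(z_{t-1}-z_t),\ D_{k+1}\big)\ \text{ on coin }0.$$
In each case the successor on coin $b$ lies in $F_{t,b}$, and the two successors average to (6). After coin $0$ at a rewrite, keep the process constant forever. This is allowed because the parked point lies in every later $C_{t',b}$. All other successors are running. We have defined a martingale selection.

*From a selection to a winning strategy.* The controller follows one path of the selection. She fixes $b_0$, takes coin $1$ at each rewrite, and takes the adversary's bit at each fork. We show by induction that she can maintain (6) with legal moves. It holds for $t=1$.

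Assume (6), and let $w^0,w^1$ be the two successors. By (5), the function $h_{k+1}$ of the clock is nonnegative on $C_{t,b}$, and its zero set there is exactly $F_{t,b}$. It vanishes at the average of $w^0$ and $w^1$. It therefore vanishes at both, so $w^b\in F_{t,b}$.

Write the first 44 coordinates of $w^b$ as $2^ty^b$. The martingale property says that $y^0+y^1=z_{t-1}$.

- At a fork, $y^b\in\operatorname{im}\Pi_b$. This forces $y^b=\Pi_bz_{t-1}$, and the clock stays at $P_k$.
- At a rewrite, $y^1\in Q_t$ and $\Lambda_ty^0=0$. Thus $z_t=y^1$ is a legal move, and the clock of $w^1$ is $P_{k+1}$.

In both cases (6) holds before the next step. ∎

To finish the proof of Theorem 5.3, apply the injective linear map
$$w\mapsto\kappa\,(w,-\langle\mathbf 1,w\rangle)\in\mathbb R^{47}$$
to the vertices of the $C_{t,b}$. Choose the rational $\kappa>0$ so that all entries lie in $[-1,1]$. The images are the menus of an exit game with 47 cards. By Proposition 4.4 and Lemmas B.1–B.4, its value is zero if the input is in $\mathcal L$, and positive otherwise. ∎

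### B.3 Proofs of Corollaries 5.4 and 5.5

By the time hierarchy theorem, for every EXP-hard problem there is a $c>0$ such that it cannot be solved in time $2^{N^c}$. This proves the claim about the value.

For the first move, construct the exit games for $\mathcal L$ and for its complement on the same input. One has value zero and the other has positive value. Let player 1 choose publicly, before the deal, which game is played. Every exact equilibrium chooses the positive game with probability one, so the first move decides $\mathcal L$.

For Corollary 5.5, replace the adversary in Lemma B.3 by fair coins. The conditions on $z_t\in\mathbb R^{44}$ are linear constraints that involve only $z_{t-1}$ and the current coin. Every coin sequence has positive probability, so feasibility is equivalent to winning. Membership in EXP follows by solving the linear program on the full scenario tree. ∎

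### B.4 Proof of Theorem 5.6

**Upper bound.** We use a common-information recursion in the manner of Nayyar et al. (2013). A *prescription* at a record ending in $(i,S)$ assigns a distribution on $S$ to each base infoset of player $i$ at which $S$ can be drawn. It has polynomially many entries.

Let $r$ be a record, and let $\pi$ list prescriptions for its nonempty prefixes. Fix those prescriptions, let the players choose their behavior at strict extensions of $r$, and count payoff only on plays whose record begins with $r$. This is a finite zero-sum game with perfect recall. Call its value $V(r,\pi)$. Let $u(r,\pi)$ be the contribution of the plays that end with record exactly $r$. Then
$$V(r,\pi)=u(r,\pi)+\sum_S\max_{\pi'}V\big(r\,(1,S),\pi\pi'\big)+\sum_S\min_{\pi'}V\big(r\,(2,S),\pi\pi'\big).\tag{7}$$
Indeed, different one-step extensions of $r$ involve disjoint decisions, so their values add. For an extension $(1,S)$, write the value in max-min form and take the maximum over $\pi'$ first. For $(2,S)$, use the min-max form.

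Let $Z=2^{\operatorname{poly}(N)}$ bound both the number of records and the number of expanded terminal histories. A prescription contributes at most one factor to the probability of a history. Changing its entries by at most $\delta$ therefore changes $V$ by at most $Z\delta$. Restrict all prescriptions in (7) to multiples of a dyadic $\delta=2^{-d}\le\epsilon/Z^2$. Summing the errors over records, the value at the empty record changes by at most $\epsilon$.

Evaluate the restricted recursion depth first. Its depth is polynomial, and each prescription takes polynomial space. A play visits each infoset at most once, so all the numbers have a common denominator of bit length polynomial in $N$ and $\log(1/\epsilon)$. This proves the upper bound.

**A hard problem.** A *coin program* has layers $j=1,\dots,L$, state sets $S_0=\{s_0\},S_1,\dots,S_L$, and a set of accepting states in $S_L$. Layer $j$ reads a prescribed fair coin $c_{i(j)}$, which may have been read before. It has a list of transitions
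$$\Theta_j\subseteq S_{j-1}\times\{0,1\}\times S_j,$$
with at least one transition for each state and bit. A controller who knows the coins read so far chooses a transition matching the current state and coin. We number the coins in order of first reading.

**Lemma B.5.** *It is PSPACE-hard to distinguish coin programs with maximum acceptance probability $1$ from those with maximum acceptance probability at most $1/2$.*

*Proof.* Truth of quantified 3-CNF formulas is PSPACE-complete. We may assume that every variable occurs at most three times: replace its occurrences by innermost existential copies, and tie these to the original by a cycle of implications.

Apply the protocol of Shamir (1992), in the form given by Shen (1992), over a finite field $\mathbb F$. On these formulas it has the following properties.

- It has polynomially many rounds, say $R$.
- In each round the prover sends a univariate polynomial of degree at most three. The verifier checks it against the current claim, using at most one earlier challenge from a prescribed round. It then draws a public uniform challenge and takes the polynomial's value there as the new claim.
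- The last claim is compared with a product over the clauses, in which each factor depends on at most three prescribed challenges.
- True formulas are accepted with probability one, and false ones with probability at most $3R/|\mathbb F|$.

Let $|\mathbb F|$ be the least power of two that is at least $6R$. Draw each challenge as a block of coins, and reread that block whenever the challenge is needed. The verifier then stores only a constant number of field elements, so it has polynomially many states. The prover's messages are choices of transition, and failed checks lead to a rejecting sink. A layer that needs no coin reads an unused one and ignores it. ∎

**The exit game.** We may assume that $L\ge3$ and that some transition enters an accepting state. The cards are the transitions, so $n=\sum_j|\Theta_j|\ge L$. Identify the simplex
$$\mathcal D=\{x\in\mathbb R^n:x\ge0,\ \langle\mathbf 1,x\rangle=L\}$$
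with a set of payoff vectors through $x\mapsto x/L-\mathbf 1/n$. Define the linear functions
$$\operatorname{in}_j(s,b)=\sum_{s'}x_{j,s,b,s'},\qquad\operatorname{out}_j(s')=\sum_{s,b}x_{j,s,b,s'},$$
and set $\operatorname{out}_0(s_0)=1$.

A *test* is an affine function $\ell$ whose linear coefficients lie in $[-1,1]$. Its menu is the vertex set of $\mathcal D\cap\{\ell=0\}$. These vertices lie on edges of $\mathcal D$, so there are at most $n^2$ of them, and they are easy to list.

For each program coin $c_i$ in order, let $j$ be the first layer that reads it, and add the following steps.

- *Balance steps.* For each $s\in S_{j-1}$, add a step that tests $\operatorname{in}_j(s,0)-\operatorname{in}_j(s,1)$ on both outcomes of its coin.
- *Reading step.* Add a step whose coin is identified with $c_i$. On outcome $b$ it tests $\sum_{j':\,i(j')=i}\sum_s\operatorname{in}_{j'}(s,1-b)$.

After all reading steps, add the following steps, each with the same test on both outcomes.

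- *Flow steps.* For each $j$ and $s\in S_{j-1}$, test $\operatorname{in}_j(s,0)+\operatorname{in}_j(s,1)-\operatorname{out}_{j-1}(s)$.
- *Acceptance step.* Test $\sum_{s\text{ accepting}}\operatorname{out}_L(s)-1$.

All menus are nonempty. Each homogeneous test omits some card, on which all the mass can be placed. The other two tests are met by placing mass one on a suitable card and the rest in another layer.

**Completeness.** Suppose a deterministic controller always accepts. Let $x\in\mathcal D$ be the indicator vector of the transitions she uses, and put $w_t=\mathbb E[x\mid\mathcal F_t]$. At a balance step, the state before layer $j$ is determined and its coin is still fair, so the test vanishes at $w_t$. Every other test vanishes at $x$ and is known at its own step, so it too vanishes at $w_t$. Thus $w$ is a martingale selection, and $v=0$.

**Soundness.** Suppose the maximum acceptance probability is at most $1/2$. Take the martingale $M$ of Proposition 4.4, written in the coordinates of $\mathcal D$. Put $x=M_T\in\mathcal D$ and $\eta=2nLv$. If $\ell$ is the test applied at step $t$, and $\psi\in[-1,1]$ is $\mathcal F_t$-measurable, then
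$$|\mathbb E[\psi\,\ell(x)]|=|\mathbb E[\psi\,\ell(M_t)]|\le\eta.\tag{8}$$
From now on, $\operatorname{in}$ and $\operatorname{out}$ are evaluated at $x$.

Let $p_j(s)\in[0,1]$ be the maximum acceptance probability from state $s$ after layer $j$, as a function of the coins read by then. Define
$$\Phi_j=\mathbb E\sum_s\operatorname{out}_j(s)\,p_j(s).$$
We have $\Phi_0\le1/2$, and the acceptance step gives $\Phi_L\ge1-\eta$.

Fix $j$ and write $c=c_{i(j)}$. By the reading step, (8) and $x\ge0$, the transitions of layer $j$ labelled $1-c$ have expected total mass at most $\eta$. We claim that
$$\Phi_j\le\mathbb E\sum_s\big(\operatorname{in}_j(s,0)+\operatorname{in}_j(s,1)\big)\,p_{j-1}(s)+\big(1+|S_{j-1}|\big)\eta.\tag{9}$$

If $c$ was read earlier, every transition $(s,c,s')$ has $p_j(s')\le p_{j-1}(s)$, and (9) follows.

If $c$ is new, let $p^b(s)$ be the maximum acceptance probability from $s\in S_{j-1}$ when $c=b$. It depends only on earlier program coins, and $p_{j-1}=(p^0+p^1)/2$. By nonnegativity,
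$$\Phi_j\le\eta+\mathbb E\sum_{s,b}\operatorname{in}_j(s,b)\,p^b(s).$$
For each $s$, the sum over $b$ equals
$$\big(\operatorname{in}_j(s,0)+\operatorname{in}_j(s,1)\big)p_{j-1}(s)+\big(\operatorname{in}_j(s,0)-\operatorname{in}_j(s,1)\big)\frac{p^0(s)-p^1(s)}2 .$$
By (8) at the balance step for $s$, the last term has expectation at most $\eta$. This proves (9).

All program coins are known at the flow steps. Applying (8) there with $\psi=p_{j-1}(s)$ turns (9) into
$$\Phi_j\le\Phi_{j-1}+(1+2|S_{j-1}|)\eta\le\Phi_{j-1}+2|\Theta_j|\eta .$$
Summing over $j$ gives $1-\eta\le1/2+2n\eta$. Hence $\eta\ge1/(6n)$, and
$$v\ge\frac1{12n^2L}\ge\frac1{12n^3}.\qquad∎$$

### B.5 Proof of Corollary 5.7

Take the games of Theorem 5.6, and put $g=1/(12n^3)$ and $\epsilon=g/8$. Regard every randomized circuit of the assumed size as a strategy, replacing illegal outputs by a default legal action. Each strategy in an $\epsilon$-NE guarantees the value to within $2\epsilon$.

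If $v=0$, some circuit for player 2 holds every circuit for player 1 to a payoff of at most $g/4$. If $v\ge g$, some circuit for player 1 earns at least $3g/4$ against every circuit for player 2.

For a given pair of circuits, these two payoff ranges can be distinguished in randomized polynomial time by simulating the game. By Lautemann (1983), whose proof applies to promise problems, there is a $\Pi_2^{\mathrm p}$ predicate that is true in the first range and false in the second. Prefix it by "there is a circuit for player 2 such that, for all circuits for player 1". The resulting $\Sigma_3^{\mathrm p}$ predicate is true if $v=0$ and false if $v\ge g$. Theorem 5.6 then gives $\mathrm{PSPACE}\subseteq\Sigma_3^{\mathrm p}$. ∎
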